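# The price of a misspecified outcome model in augmentation and relaxation learning with smooth losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient augmentation and relaxation learning (EARL) estimates a treatment rule by minimizing a penalized convex surrogate over a Hilbert space. It is Fisher consistent when either the propensity model or the outcome model is correct. We ask how fast it can converge when only one is correct and the space and penalty are chosen as well as possible.

We consider $p$ nearly uniform covariates and a decision function that would be linear under correct models. The working models may alter the mean absolute weight by a small relative amount $\epsilon$, measured in a Hölder norm of order $s\ge0$. Over all spaces and penalties fixed in advance, the smallest possible sum of the worst-case regret and the approximation error for linear functions is of order
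$$n^{-1}(1+n\epsilon^2)^{p/(p+2+2s)}.$$
This holds for squared hinge loss, and for logistic and exponential loss provided that the fitted functions stay bounded. The lower bound already arises in randomized trials with a known propensity score and finely discretized covariates. Piecewise polynomials attain it. For the same class of problems, refitting a linear rule on shrinking neighborhoods of the estimated boundary gives regret $O(n^{-2/3})$ in every fixed dimension.

## 1 Introduction

An individualized treatment rule uses a patient's characteristics to select a treatment. Its regret is the amount by which its mean outcome falls short of that of the best rule. A rule can be estimated indirectly, by regressing outcomes on covariates and treatment (Qian and Murphy, 2011), or directly, by maximizing an estimate of its value. The direct approach is attractive when the best rule is simple but the prognosis is hard to model.

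Direct methods based on the augmented inverse probability weighted estimator (AIPWE) are insensitive to errors in the outcome model (Zhang et al., 2012; Athey and Wager, 2021). They require a discontinuous optimization, however. Outcome weighted learning replaces a related optimization by a convex one (Zhao et al., 2012). Zhao et al. (2019) combined these ideas in EARL. They proved that one correct working model suffices for Fisher consistency over all measurable functions. For the case in which both models are consistent, they stated a risk bound whose leading nuisance term is the product of the two estimation errors.

Subsequent work has studied efficiency under a correctly specified surrogate model (Bennett and Kallus, 2020), high-dimensional inference (Liang et al., 2022), and kernel rates for outcome weighted learning (Wang, 2026). It is also known that a convex surrogate can select the wrong rule from a restricted class (Diakonikolas et al., 2019; Kitagawa et al., 2021). The usual remedy is to enlarge the class. To our knowledge, it has not been determined how large the class must be to protect EARL from a wrong working model, or how much regret this protection costs.

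We answer these questions for the three smooth losses used by EARL, under the conditions summarized in the abstract and stated in Section 3. The main result is a trade-off that applies to every reproducing kernel Hilbert space. Suppose that linear functions are approximated with negligible error and that EARL has regret of order $d/n$ under correct models. Then an outcome model with error $\epsilon$ and smoothness $s$ can force regret of order $\epsilon^2d^{-2(1+s)/p}$, even when the propensity score is known. It follows that the parametric rate requires $\epsilon=O(n^{-1/2})$. We give matching upper bounds and a sequential procedure whose exponent does not depend on $p$. We also show by example that the product bound of Zhao et al. (2019) does not hold as stated.

Three ideas in the proofs come from earlier work. Counting plane waves against the dimension of an approximation space goes back to Barron (1993); see Daniely et al. (2014) and Kamath et al. (2020) for related limits on kernel methods. Averaging a decision loss over thresholds to obtain squared error is familiar from Schervish (1989). Refitting near the current boundary is the localization of Balcan et al. (2007) and Awasthi et al. (2017). Approximation lower bounds do not suffice here, because the optimal rule is linear and is easily represented. We must instead control the sign of the finite-sample minimizer.

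Section 2 describes the estimators and Section 3 states the results. Section 4 works through an example, and Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2 Methods

### 2.1 Background and preliminaries

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X\in[0,1]^p$, treatment $A\in\{-1,1\}$ and outcome $Y$. We assume consistency, ignorability and positivity. Write
$$\pi(a;x)=P(A=a\mid X=x),\qquad Q(x,a)=E(Y\mid X=x,A=a),$$
and let $\tau(x)=Q(x,1)-Q(x,-1)$. The regret of the rule $\operatorname{sgn}f$ is
$$V^*-V(f)=E\big[|\tau(X)|\,I\{\operatorname{sgn}f(X)\ne\operatorname{sgn}\tau(X)\}\big].$$

Let $\pi^m$ and $Q^m$ be working models. We treat them as fixed, as is appropriate when they are fitted to independent data. The augmented weights and the relaxed loss are
$$W_a=Q^m(X,a)+\frac{I(A=a)}{\pi^m(a;X)}\{Y-Q^m(X,a)\},\qquad L(f)=\sum_{a=\pm1}|W_a|\,\phi\{a\operatorname{sgn}(W_a)f(X)\}.$$
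For a reproducing kernel Hilbert space $\mathcal F$ and $\lambda>0$, the EARL estimator is
$$\widehat f=\arg\min_{f\in\mathcal F}\ \mathbb P_nL(f)+\lambda\|f\|_{\mathcal F}^2.\tag{1}$$
Throughout, $\phi(y)$ is the squared hinge loss $\max(1-y,0)^2$, the logistic loss $\log(1+e^{-y})$, or the exponential loss $e^{-y}$.

### 2.2 How the working models enter the relaxation

Define the mean absolute weight $c_m(x)=E(|W_1|+|W_{-1}|\mid X=x)$, and let $c_*$ be its value when both models are correct. If at least one model is correct, then $E(W_1-W_{-1}\mid X)=\tau(X)$. Hence
$$E\{L(f)\mid X\}=\frac{c_m+\tau}{2}\,\phi(f)+\frac{c_m-\tau}{2}\,\phi(-f).$$
Where $|\tau|<c_m$, the pointwise minimizer $f_m$ solves
$$g(f_m)=\tau/c_m,\tag{2}$$
with $g(y)=y$, $\tanh(y/2)$ and $\tanh y$ for the three losses respectively.

The sign of $f_m$ is therefore doubly robust, but its magnitude depends on the working models. When the propensity model is correct, the triangle inequality gives
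$$|c_m(x)-c_*(x)|\le2\max_a|Q^m(x,a)-Q(x,a)|.\tag{3}$$
Section 4 shows that the left side can indeed be of first order in the error of $Q^m$.

### 2.3 Two local versions of EARL

*Piecewise polynomial EARL.* Partition $[0,1]^p$ into cubes of side $h$. Let $\mathcal F_h$ consist of the functions that are polynomials of degree at most $\max(1,\lceil s\rceil)$ on each cube, with the Lebesgue $L_2$ norm. Compute (1) with $\lambda=n^{-2}$.

*Refitted EARL.* Let $k^*=\lfloor(\log_2n)/3\rfloor$. Take disjoint subsamples of sizes $n_k=\lfloor n2^{(k-k^*)/2}/4\rfloor$ for $0\le k\le k^*$, and set $S_0=[0,1]^p$. Round $k$ has three steps.

1. Using subsample $k$, find the affine function $\widehat f_k$ that minimizes $\mathbb P_{n_k}\{I(X\in S_k)L(f)\}+n^{-2}\int_{S_k}f^2$.
2. Recommend $\operatorname{sgn}\widehat f_k$ at the points of $S_k$ where $|\widehat f_k|>2^{-k}/4$.
3. Let $S_{k+1}$ be the rest of $S_k$.

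Stop after round $k^*$, or earlier if the remaining set has volume zero. Recommend treatment $1$ on what remains.

## 3 Theoretical properties

Fix $p\ge1$ and $s\ge0$. Let $\|\cdot\|_{C^0}$ be the supremum norm. For $s>0$, let $\|\cdot\|_{C^s}$ be the Hölder norm that uses derivatives through order $\lceil s\rceil-1$. Write $|S|$ for volume and put $\gamma_n=(\log n)^3/n$.

**Assumption 1.** $|Y|\le2$, $|Q^m|\le2$, $\pi$ and $\pi^m$ take values in $[1/4,3/4]$, and $c_*\ge1$. At least one working model is correct.

**Assumption 2.** Whenever $S$ is the intersection of $[0,1]^p$ with at most $2p$ half-spaces,
$$|S|/2-\gamma_n\le P(X\in S)\le2|S|+\gamma_n.$$

**Assumption 3.** $\tau=c_*g(u)$ for an affine function $u$ with $\sup|u|\le1/2$ and $|\nabla u|\ge\mu_0$, where $\mu_0>0$ is fixed.

**Assumption 4.** $\|c_m/c_*-1\|_{C^s}\le\epsilon$.

Assumption 2 holds for every density between $1/2$ and $2$, and it also admits fine discretizations. By (2), Assumption 3 says that the linear decision function is correctly specified when both working models are correct. Bennett and Kallus (2020) study the same kind of model. Assumption 4 measures the effect of the working models. For $s=0$ and a correct propensity model, (3) shows that it holds whenever $\sup|Q^m-Q|\le\epsilon/2$.

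Let $\mathcal P_\epsilon$ be the class of distributions and working models that satisfy Assumptions 1–4. The space $\mathcal F$ and the penalty $\lambda$ may depend on $n$, $s$ and $\epsilon$, but not on the data. Define
$$R_\epsilon=\sup_{\mathcal P_\epsilon}E\{V^*-V(\widehat f)\},$$
and let $R_*$ be the same supremum restricted to cases in which both working models are correct. The approximation error for linear functions is
$$\mathcal A=\sup_P\sum_{k=0}^p\inf_{f\in\mathcal F}\big[E\{f(X)-X_k\}^2+\lambda\|f\|_{\mathcal F}^2\big].$$
Here $X_0=1$, $X_1,\dots,X_p$ are the coordinates of $X$, and $P$ ranges over the designs in Assumption 2. If $\mathcal F$ is a fixed space containing the affine functions, then $\mathcal A=O(\lambda)$.

The following condition is needed only for logistic and exponential loss.

**Assumption 5.** For a fixed $B\ge1$, $P(\sup|\widehat f|>B)\le n^{-2}$ throughout $\mathcal P_\epsilon$.

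Put
$$r_n=n^{-1}(1+n\epsilon^2)^{p/(p+2+2s)}.$$
Our main result is proved in Appendix A.

**Theorem 3.1.** *There are $c,\mu>0$, depending only on $p,s,\phi$ and $B$, with the following property. Let $\mu_0\le\mu$ and $0\le\epsilon\le1/4$, and let $n$ exceed a threshold that depends on the same four quantities. For every $\mathcal F$ and $\lambda$, subject to Assumption 5 if the loss is logistic or exponential:*

*(a) $R_*+\mathcal A\ge c/n$, and*
$$R_\epsilon+\mathcal A\ge c\,\epsilon^2\{n(R_*+\mathcal A)\}^{-2(1+s)/p};$$

*(b) $R_\epsilon+\mathcal A\ge c\,r_n$.*

*These bounds remain true if the class is restricted to trials with $\pi^m=\pi=1/2$, constant $c_*$, and $\|Q^m(\cdot,a)-Q(\cdot,a)\|_{C^s}\le\epsilon$ for both treatments.*

The theorem imposes no smoothness, stationarity or entropy condition on the kernel. Its proof turns on the effective dimension $D$ of the penalized fit. Sampling noise costs regret of order $D/n$. On the other hand, there is a direction in which the fit cannot follow oscillations of wavelength about $D^{-1/p}$. A small error in the outcome model can create such oscillations without changing the sign of $f_m$. The fit averages them out, and this moves its boundary.

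The next result, proved in Appendix B, shows that the trade-off is attained.

**Theorem 3.2.** *There are $\epsilon_0\in(0,1/4]$ and $C<\infty$, depending only on $p,s,\phi$ and $\mu_0$, such that the following holds for all large $n$. If $\epsilon\le\epsilon_0$ and $1/h$ is an integer with $1\le1/h\le2n^{1/(p+2)}$, then piecewise polynomial EARL satisfies Assumption 5 with $B=1$, and*
$$\mathcal A\le Cn^{-2},\qquad R_*\le\frac{C}{nh^p},\qquad R_\epsilon\le C\Big(\epsilon^2h^{2+2s}+\frac1{nh^p}\Big).$$

Taking $1/h=\lceil(1+n\epsilon^2)^{1/(p+2+2s)}\rceil$ gives the optimal rate.

**Corollary 3.1.** *Let $\mu_0\le\mu$. Uniformly in $0\le\epsilon\le\epsilon_0$ and large $n$,*
$$\inf_{\mathcal F,\lambda}(R_\epsilon+\mathcal A)\asymp r_n,$$
*where the infimum is over the procedures allowed in Theorem 3.1. Among those with $\mathcal A\le cr_n/2$, the smallest worst-case regret $R_\epsilon$ is itself of order $r_n$.*

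**Remark 1.** The rate $r_n$ is of order $1/n$ if and only if $\epsilon=O(n^{-1/2})$. Knowing the propensity score does not relax this requirement. For fixed $\epsilon$ the rate is $n^{-2(1+s)/(2+2s+p)}$, which is the rate of a nonparametric plug-in rule for a contrast with $1+s$ derivatives under a linear margin condition (Audibert and Tsybakov, 2007). In this sense, having the correct sign in (2) is worth exactly one derivative. For $s=0$ and ten covariates, the rate is $n^{-1/6}$, compared with $1/n$ under correct models.

The dependence of the exponent on $p$ can be removed by letting the data determine where the loss is applied. The following is also proved in Appendix B.

**Proposition 3.1.** *Let $s=0$, and let $\epsilon$ be at most a sufficiently small constant. Refitted EARL has expected regret at most $Cn^{-2/3}$ uniformly over $\mathcal P_\epsilon$. Both constants depend only on $p,\phi$ and $\mu_0$.*

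**Remark 2.** The exponent $2/3$ is the one known for exact value maximization under a linear margin condition (Kitagawa and Tetenov, 2018). Refitted EARL attains it with $O(\log n)$ convex programs, each in $p+1$ variables. For $s=0$, a small fixed $\epsilon>0$ and $p\ge2$, it improves by a power of $n$ on the best rate in Corollary 3.1.

## 4 An illustrative trial

The following family is used in the proof of Theorem 3.1. Let $A$ and $\zeta$ be independent random signs, independent of $X$. For functions with $|\tau|\le1/2$ and $|e|\le1/4$, set
$$Y=\frac{1+A\tau(X)}2+\zeta,\qquad \pi^m=\frac12,\qquad Q^m(x,a)=Q(x,a)+e(x).\tag{4}$$
The working model has the correct contrast and errs only in the prognostic effect.

Write $Q_a=(1+a\tau)/2$. Then $W_A=Q_A-e+2\zeta$ has sign $\zeta$, and $W_{-A}=Q_{-A}+e\ge0$. A patient of type $\omega=(A,\zeta)$ therefore has loss $\ell_\omega(\tau,f)+e\,k_\omega(f)$, where
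$$\ell_\omega(\tau,f)=(2+\zeta Q_A)\phi(A\zeta f)+Q_{-A}\phi(-Af),\qquad k_\omega(f)=\phi(-Af)-\zeta\phi(A\zeta f).\tag{5}$$
Averaging over the four types gives
$$c_*=5/2,\qquad c_m=5/2+e.\tag{6}$$

For a concrete case, take $X$ uniform on $[-1,1]$, $\tau(x)=x/2$ and $e(x)=n^{-\beta}x$, with $0<\beta<1/16$. Use squared hinge loss, affine functions $f(x)=b_0+b_1x$ with the Euclidean norm on coefficients, and $\lambda=n^{-1/2}$.

Near its minimizer, the population criterion is $E\{c_m(1+f^2)-2\tau f\}+\lambda(b_0^2+b_1^2)$. Its normal equations give $b_1\to1/5$ and
$$(5/2+\lambda)b_0+n^{-\beta}b_1/3=0.$$
The estimated coefficients differ from these by $O_p(n^{-1/2})$, and so does their average over a fixed number of folds. The estimated threshold is thus of order $n^{-\beta}$, and the regret is of order $n^{-2\beta}$.

Now apply Theorem 3.1 of Zhao et al. (2019, arXiv version), reading its entropy condition as a condition on bounded subsets of $\mathcal F$. Both working models are consistent, the propensity error is zero, and their approximation error is $O(\lambda)$. Their bound on the squared regret is $O(n^{-1/4})$. The squared regret is actually of order $n^{-4\beta}$, which is larger. The product structure of the AIPWE applies to $W_1-W_{-1}$, but (6) shows that it does not extend to the absolute weights.

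## 5 Discussion

With a smooth loss, Fisher consistency under one correct model gives EARL only limited protection in finite samples. The space must be rich enough to follow the distortion of $c_m$ near the decision boundary. A space chosen in advance has to do this for every position and direction of the boundary, which is the source of the dependence on $p$. Refitting avoids that cost by first locating the boundary.

Several cases are outside our results. Hinge loss has no curvature and a discontinuous target, so the proof does not apply to it. We have not treated tuning by cross-validation, and we do not know whether Assumption 5 can be removed. When the penalty is so heavy that $\mathcal A$ is of larger order than $r_n$, Theorem 3.1(b) gives no bound on regret alone. Finally, the lower bound uses a nearly uniform design with about $n/(\log n)^{3/2}$ support points. It would be of interest to prove it for the continuous uniform design without restricting the kernel.

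## Appendix A: Proof of Theorem 3.1

Constants $c$ and $C$ depend only on $p,s,\phi$ and $B$. In the intermediate estimates they do not depend on the slope $\mu$. Lemmas A.3 and A.5 hold for every sufficiently small $\mu$, with constants that may then depend on $\mu$. We fix one such value at the end. Throughout, $n$ is sufficiently large.

### A.1 Reduction to a finite problem

*The loss.* For logistic or exponential loss, replace $\phi$ outside $[-B,B]$ by its second-order Taylor polynomial at the nearer endpoint. A fit bounded by $B$ satisfies the first-order conditions for both losses. By Assumption 5, the replacement changes the expected regret in the trials below by at most $n^{-2}$.

For all three losses we may now assume that $\phi'$ is Lipschitz, that $\phi''(y)+\phi''(-y)\ge c$ almost everywhere, and that $\phi$ is smooth on $[-1/2,1/2]$.

*The design.* Let $M=\lfloor n/(\log n)^{3/2}\rfloor$. The sets in Assumption 2 form a Vapnik–Chervonenkis class. The relative deviation inequality for such classes (Boucheron et al., 2005, Theorem 5.1) implies that, with positive probability, the empirical measure $P$ of $M$ uniform points satisfies
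$$\big|P(S)-|S|\big|\le|S|/2+C(\log M)/M$$
for all these sets. Fix such points $x_1,\dots,x_M$ and let $X$ have law $P$. Assumption 2 then holds. We identify functions with their values at these points and write $\|z\|^2=M^{-1}\sum_j|z_j|^2$.

*The trials.* For a unit vector $\theta$, use (4) with
$$\tau_t=\tfrac52g(u_t),\qquad u_t(x)=\mu\,\theta^Tx-t,\qquad t\in J=[-\mu(\sqrt p+1),\ \mu(\sqrt p+1)].$$
For small $\mu$ we have $|u_t|\le1/8$ and $|\tau_t|\le1/2$, so Assumptions 1 and 3 hold. We use the same draws of $(X,A,\zeta)$ for every $t$ and $e$.

Let $N_{j\omega}$ be $M/n$ times the number of patients of type $\omega$ at $x_j$. Its mean is $1/4$. By Bernstein's inequality, the event
$$\mathcal E=\Big\{\max_{j,\omega}|N_{j\omega}-1/4|\le(\log n)^{-1/5}\Big\}$$
has probability at least $1-n^{-2}$. Write $E^*Z=E(ZI_{\mathcal E})$.

*The smoother.* Put $H=\frac52\phi''(0)$. Let $Tz$ be the vector of values of the minimizer over $\mathcal F$ of $\|f-z\|^2+(2\lambda/H)\|f\|_{\mathcal F}^2$. This kernel ridge smoother is symmetric and satisfies $0\preceq T\preceq I$. Its definition gives
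$$\|(I-T)1\|^2\le C\mathcal A,\qquad \|(I-T)u_t\|^2\le C\mathcal A.\tag{7}$$
Set
$$d_j=\sum_iT_{ij}^2\le1,\qquad D=\sum_jd_j=\operatorname{tr}T^2,\qquad\sigma^2=D/n.$$

For fixed numbers $S_j(\omega)$, the vector $Z_j=\sum_\omega(N_{j\omega}-1/4)S_j(\omega)$ is a centered average of $n$ independent vectors. Before centering, each has one nonzero entry, $MS_j(\omega)$. Bounding the variance by the second moment gives
$$E\|TZ\|^2\le n^{-1}\sum_jd_j\max_\omega S_j(\omega)^2.\tag{8}$$

*The first-order condition.* Using (5), define the coordinatewise maps
$$\rho_{t,j}(y)=H^{-1}\sum_\omega N_{j\omega}\,\partial_y\ell_\omega(\tau_{t,j},y),\qquad\kappa_j(y)=H^{-1}\sum_\omega N_{j\omega}k_\omega'(y).$$
Comparing the first-order conditions for (1) and for $T$ shows that the fitted values satisfy
$$\widehat f=T\{\widehat f-\rho_t(\widehat f)-e\,\kappa(\widehat f)\}.\tag{9}$$
On $\mathcal E$, the total weights on $\phi(y)$ and on $\phi(-y)$ at each design point lie between positive constants. Hence the difference quotients of both $\rho_t$ and $\rho_t+e\kappa$ lie in $[1/\Lambda,\Lambda]$ for a constant $\Lambda\ge1$.

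**Lemma A.1.** *Let $\Gamma$ act coordinatewise, with difference quotients in $[1/\Lambda,\Lambda]$, and put $\Psi(v)=v-T\{v-\Gamma(v)\}$. Then*
$$\|v-v'\|\le(1+\Lambda^2)\|\Psi(v)-\Psi(v')\|.$$

*Proof.* Write $\Gamma(v)-\Gamma(v')=w(v-v')$ with $w_j\in[1/\Lambda,\Lambda]$. Put $r=\Psi(v)-\Psi(v')$ and $z=v-v'-r$. Then $z=Ty$ with $y=(1-w)(z+r)$. Since $T^2\preceq T$, we have $\|z\|^2\le\langle z,y\rangle$. This rearranges to $\langle wz,z\rangle\le\langle(1-w)r,z\rangle$, so $\|z\|\le\Lambda^2\|r\|$. ∎

### A.2 Uniformity in the intercept

Fix $0\le\delta\le1$ and a vector $\chi$ with entries in $[0,1]$. Let $\widetilde f_t$ solve
$$\widetilde f_t=T\{\widetilde f_t-\rho_t(\widetilde f_t)+\delta\chi\}.\tag{10}$$
A solution exists, because this is the first-order condition for the criterion with $e=0$ and a linear term added. On $\mathcal E$ it is unique by Lemma A.1. Put
$$v_t=\widetilde f_t-u_t,\qquad\nu_t=-\rho_t(u_t),\qquad\Gamma_t(v)=\rho_t(u_t+v)-\rho_t(u_t).$$
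With $\Psi_t$ defined from $\Gamma_t$ as in Lemma A.1, equation (10) reads
$$\Psi_t(v_t)=T(\nu_t+\delta\chi)-(I-T)u_t.\tag{11}$$

The function $u_t$ minimizes the conditional mean loss when $e=0$. Therefore $\nu_t$ and its derivative $\dot\nu_t$ in $t$ have the form covered by (8). Let
$$\nu^*_j=-2H^{-1}\phi'(0)\sum_\omega N_{j\omega}A\zeta,$$
which is the value of $\nu_{t,j}$ when $u_{t,j}=0$. Since $|u_t|\le C\mu$, (8) gives
$$E\|T\nu_t\|^2+E\|T\dot\nu_t\|^2\le C\sigma^2,\qquad E\|T(\nu_t-\nu^*)\|^2\le C\mu^2\sigma^2.\tag{12}$$

On $\mathcal E$ we also have, coordinatewise,
$$|\Gamma_t(v)-v|\le C\mu|v|+Cv^2,\qquad|\Gamma_t(v)-\Gamma_{t'}(v)|\le C|t-t'|\,|v|.\tag{13}$$
For $|v|\le1/4$, these bounds follow from smoothness of $\phi$. The first also uses that $\rho'_{t,j}(0)=1$ when $\tau_{t,j}=0$ and all $N_{j\omega}=1/4$, and that $(\log n)^{-1/5}\le\mu$. For $|v|>1/4$, both follow from the Lipschitz property of $\phi'$.

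**Lemma A.2.** *With the supremum taken coordinatewise,*
$$E^*\Big\|\sup_{t\in J}|v_t-v_0|\Big\|^2\le C\mu^2(\sigma^2+\delta^2+\mathcal A).$$

*Proof.* Since $\Psi_t(0)=0$, Lemma A.1, (7) and (11) give $\|v_t\|\le C(\|T\nu_t\|+\delta+\sqrt{\mathcal A})$. By Lemma A.1 and (13),
$$\|v_{t'}-v_t\|\le C\|\Psi_{t'}(v_{t'})-\Psi_t(v_t)\|+C|t'-t|\,\|v_t\|.$$
Thus $t\mapsto v_t$ is Lipschitz, and almost everywhere
$$\|\dot v_t\|\le C\big(\|T\dot\nu_t\|+\|T\nu_t\|+\delta+\sqrt{\mathcal A}\big).$$
Now use (12) and $\sup_t|v_{t,j}-v_{0,j}|^2\le|J|\int_J\dot v_{t,j}^2\,dt$. ∎

### A.3 The cost of a large effective dimension

**Lemma A.3.** $R_*+\mathcal A\ge c(1+D)/n$.

*Proof.* Take $e=0$, $\delta=0$ and any $\theta$. Then EARL coincides with $\widetilde f_t$ on $\mathcal E$.

Put $v^*=T\nu^*$ and $\varsigma^2=4\phi'(0)^2/H^2$. Each $v_j^*$ is a sum of $n$ independent centered terms, and
$$E(v_j^*)^2=\varsigma^2\frac Mn d_j,\qquad E(v_j^*)^4\le3\{E(v_j^*)^2\}^2+C\Big(\frac Mn\Big)^3\sum_iT_{ji}^4\le C\frac MnE(v_j^*)^2.\tag{14}$$
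In particular, $E\|v^*\|^2=\varsigma^2\sigma^2$. By (11),
$$\Psi_0(v^*)-\Psi_0(v_0)=T\{\Gamma_0(v^*)-v^*+\nu^*-\nu_0\}+(I-T)u_0.$$
Let $\Delta=\sup_t|v_t-v^*|$. Lemmas A.1 and A.2, together with (7) and (12)–(14), yield
$$E^*\|\Delta\|^2\le C(\mu^2+M/n)\sigma^2+C\mathcal A.\tag{15}$$

As $t$ ranges over $J$, $u_{t,j}$ covers $[-\mu,\mu]$ at unit speed. Suppose that $\Delta_j\le|v_j^*|/2$. Then the recommendation at $x_j$ is wrong whenever $u_{t,j}$ and $v_j^*$ have opposite signs and $|u_{t,j}|<|v_j^*|/2$. Consequently,
$$\int_J|u_{t,j}|\,I(\text{wrong at }x_j)\,dt\ge\tfrac18\big[\min\{(v_j^*)^2,4\mu^2\}-4\Delta_j^2\big].$$
This also holds when $\Delta_j>|v_j^*|/2$, since the right side is then negative.

Average over $j$ and apply $E^*$. Use $|\tau_t|\ge c|u_t|$, the inequality $\min(y,4\mu^2)\ge y-y^2/(4\mu^2)$, and (14)–(15). For small $\mu$ and large $n$ we obtain
$$|J|R_*\ge c\sigma^2-C\mathcal A-Cn^{-2}.$$
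If $\mathcal A$ is below a small constant, then (7) gives $D\ge\|T1\|^2\ge1/4$, and the lemma follows. Otherwise the lemma is immediate from $D\le M\le n$. ∎

### A.4 The cost of a small effective dimension

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ of period one that vanishes on $[-1/4,1/4]$ and has mean $\bar\chi>0$.

**Lemma A.4.** *For each $\eta>0$ there is $\eta'>0$ with the following property. If $K$ is an integer with $1\le K\le n^{1/(p+1)}$ and $D\le\eta'K^p$, then some $\xi\in\{K,\dots,2K-1\}^p$ satisfies*
$$\|T(\chi-\bar\chi)\|\le\eta,\qquad\text{where }\chi(x)=\chi_0(\xi^Tx).$$

*Proof.* Truncate the Fourier series of $\chi_0-\bar\chi$ at an order $k_0$ for which the uniform error is at most $\eta/2$. In this proof, constants may depend on $k_0$.

Let $q$ be a trigonometric polynomial with frequencies in $[-2k_0K,2k_0K]^p$. Choose a Schwartz function $G$ whose Fourier transform equals one on $[-2k_0,2k_0]^p$, and put $G_K=K^pG(K\,\cdot)$. Then $q=q*G_K$, so $|q|^2\le C\,|q|^2*|G_K|$. By Assumption 2, each cube of side $1/K$ has probability at most $CK^{-p}$. Integrating against $P$ and using periodicity gives $\|q\|^2\le C\int_{[0,1]^p}|q|^2$.

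Write $\varphi_\xi(x)=e^{2\pi i\xi^Tx}$. By duality, for each $0<|k|\le k_0$ and each vector $z$,
$$\sum_\xi|\langle z,\varphi_{k\xi}\rangle|^2\le C\|z\|^2.$$
Applying this to an orthonormal eigenbasis of $T$ gives $\sum_\xi\|T\varphi_{k\xi}\|^2\le CD$. The average of $\|T(\chi-\bar\chi)\|$ over the $K^p$ choices of $\xi$ is therefore at most $\eta/2+C(D/K^p)^{1/2}$. ∎

**Lemma A.5.** *There are $\eta_1,\eta_2>0$ such that the following holds. Let $K$ be an integer with $1\le K\le n^{1/(p+1)}$, and put $\delta=\eta_1\epsilon K^{-1-s}$. If*
$$D\le\eta_2K^p\qquad\text{and}\qquad(1+D)/n+\mathcal A\le\eta_2\delta^2,$$
*then $R_\epsilon\ge c\delta^2$.*

*Proof.* We choose $\mu$, then $\eta_1$, then $\eta_2$ sufficiently small. Take $\xi$ and $\chi$ from Lemma A.4 with $\eta=\mu$. Set $\theta=\xi/|\xi|$, $b=\mu/|\xi|$ and $\bar\delta=\bar\chi\delta$. Then
$$u_t=b(\xi^Tx-t/b),\qquad \delta/b\le C\eta_1/\mu.$$

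*Step 1: the auxiliary fit is shifted by $\bar\delta$.* For the constant vector $\bar\delta$, (11) gives
$$\Psi_0(\bar\delta)-\Psi_0(v_0)=(I-T)(u_0+\bar\delta)+T\{\Gamma_0(\bar\delta)-\bar\delta-\nu_0-\delta(\chi-\bar\chi)\}.$$
Let $\Delta=\sup_t|v_t-\bar\delta|$. By Lemmas A.1 and A.2, (7), (12) and (13),
$$E^*\|\Delta\|^2\le C\{(\mu^2+\delta^2)\delta^2+\sigma^2+\mathcal A\}\le2^{-11}\bar\delta^2.\tag{16}$$

*Step 2: an outcome model that produces the perturbation.* Call $t\in J$ admissible if $t/b$ is within $1/8$ of an integer. For such $t$, $\chi$ vanishes wherever $|u_t|\le b/8$. The function
$$\bar\kappa(y)=E\kappa_j(y)=\{\phi'(y)-\phi'(-y)\}/(2H)$$
is odd and smooth on $[-1/2,1/2]$, with positive derivative there. Define
$$e_t=-\delta\chi/\bar\kappa(u_t),$$
with $e_t=0$ where $\chi=0$.

Put $y=\xi^Tx-t/b$. Then $e_t$ is the product of $-\delta/b$, $\chi_0(y+t/b)/y$ and $u_t/\bar\kappa(u_t)$. The second factor has bounded derivatives of every order in $y$, uniformly over admissible $t$. The third is a smooth function of $u_t$. Hence
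$$\|e_t\|_{C^s}\le C\delta b^{-1}K^s\le C\eta_1\epsilon/\mu\le\epsilon.$$
By (6), the trial with $e=e_t$ belongs to $\mathcal P_\epsilon$. Also $|e_t|\le C\delta\,I(|u_t|>b/8)/|u_t|$, so for every $j$,
$$\int_{\rm adm}e_{t,j}^2\,dt\le C\delta^2/b,\tag{17}$$
where the integral is over admissible $t$.

*Step 3: EARL is close to the auxiliary fit.* Let $\widehat f_t$ be EARL in this trial. Apply Lemma A.1 with $\Gamma=\rho_t+e_t\kappa$. By (9), (10) and the definition of $e_t$, on $\mathcal E$,
$$\|\widehat f_t-\widetilde f_t\|\le C\big\|T[e_t\{\kappa(\widetilde f_t)-\bar\kappa(u_t)\}]\big\|\le C\|e_tv_t\|+C\big\|T[e_t\{\kappa(u_t)-\bar\kappa(u_t)\}]\big\|.$$
In the first term on the right use $|v_t|\le\bar\delta+\Delta$, and in the second use (8). With (16) and (17), this gives
$$E^*\int_{\rm adm}\|\widehat f_t-\widetilde f_t\|^2\,dt\le C(\delta^2/b)(\delta^2+\sigma^2)\le C\delta^4/b.\tag{18}$$

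*Step 4: the shift causes regret.* Call $j$ good if $\xi^Tx_j$ is within $1/16$ of an integer. The corresponding subset of the cube has volume $1/8$ and is a union of $O(K)$ disjoint slabs. By Assumption 2, at least a fraction $1/32$ of the indices are good.

For good $j$, every $t$ with $u_{t,j}\in[-\bar\delta/2,-\bar\delta/4]$ is admissible, because $\bar\delta/2\le b/16$. If also $\Delta_j\le\bar\delta/4$, then $\widetilde f_{t,j}\ge\bar\delta/4$. EARL then makes the wrong recommendation at $x_j$ unless $|\widehat f_{t,j}-\widetilde f_{t,j}|\ge\bar\delta/4$.

Give the pairs $(j,t)$ the product of the uniform and Lebesgue measures. By Markov's inequality, (16) and (18), the expected measure of these wrong pairs is at least
$$\frac{\bar\delta}4\Big\{\frac{P(\mathcal E)}{32}-\frac1{128}\Big\}-\frac{C\delta^2}{b}\ge c\delta,$$
provided that $\eta_1/\mu$ is small. Each such pair has $|\tau_{t,j}|\ge c\delta$. Thus $|J|R_\epsilon\ge c\delta^2-Cn^{-2}$. The last term is negligible because $1/n\le\eta_2\delta^2$. ∎

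### A.5 Completion of the proof

Put $U=R_*+\mathcal A$. Lemma A.3 gives $1+D\le CnU$, which includes the first assertion of (a).

Choose $K=\lceil(C_1nU)^{1/p}\rceil$, with $C_1$ large enough that $D\le\eta_2K^p$. Then $K^p\asymp nU$. Let $\delta=\eta_1\epsilon K^{-1-s}$, and let $\eta_3$ be a small constant.

If $U\ge\eta_3\delta^2$, then $R_\epsilon+\mathcal A\ge U\ge\eta_3\delta^2$. Otherwise $(1+D)/n+\mathcal A\le CU\le\eta_2\delta^2$. In that case $K^p\le Cn\delta^2\le CnK^{-2}$, so $K\le n^{1/(p+1)}$ and Lemma A.5 applies. In both cases,
$$R_\epsilon+\mathcal A\ge c\delta^2\ge c\,\epsilon^2(nU)^{-2(1+s)/p}.$$
This proves (a).

Since $U\le R_\epsilon+\mathcal A$, part (a) gives $\{n(R_\epsilon+\mathcal A)\}^{1+2(1+s)/p}\ge cn\epsilon^2$. Together with $R_\epsilon+\mathcal A\ge c/n$, this proves (b). All trials used have the form (4) with $\|e\|_{C^s}\le\epsilon$, which gives the final assertion. ∎

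## Appendix B: Proofs of the upper bounds

Constants here depend only on $p,s,\phi$ and $\mu_0$. Put $z=c_m/c_*-1$. By (2) and Assumption 3, $f_m=g^{-1}\{g(u)/(1+z)\}$. For small $\epsilon$, the difference $f_m-u$ is a smooth function of $(u,z)$ that vanishes when either argument is zero. Hence
$$f_m=u(1+w),\qquad\|w\|_{C^s}\le C\epsilon.\tag{19}$$
We take $\epsilon_0$ small enough that $|w|\le1/5$.

Every convex set $S$ of positive volume lies in a simplex of volume at most $C|S|$, and every other convex set lies in a hyperplane. Assumption 2 therefore gives
$$P(X\in S)\le C(|S|+\gamma_n)\qquad\text{for all convex }S.\tag{20}$$

**Lemma B.1.** *Fix a degree $k$. There are $c,C>0$ such that the following holds. Let $S\subset[0,1]^p$ be convex with $|S|\ge C\gamma_n$. Let $q$ be a polynomial of degree at most $k$, and put $b=\sup_S|q-f_m|$. Let $\widehat f$ minimize $\mathbb P_N\{I(X\in S)L(f)\}+\lambda\int_Sf^2$ over such polynomials. If $r>0$ and $b+\lambda+r\le c$, then*
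$$P\Big\{\sup_S|\widehat f-q|>C(b+\lambda+r)\Big\}\le C\exp(-cN|S|r^2).$$

*Proof.* By John's theorem, an affine change of coordinates places $S$ between concentric balls of radii $1$ and $p$. In these coordinates, $\|v\|_S=\sup_S|v|$ is equivalent to the norm of the coefficients of a polynomial $v$, uniformly in $S$. It follows that $|v|\ge c\|v\|_S$ on a simplex inside $S$ that occupies a fixed fraction of its volume. Assumption 2 gives
$$E\{I(X\in S)(|W_1|+|W_{-1}|)v(X)^2\}\ge c|S|\,\|v\|_S^2.$$

On $|f|\le3/4$, the first two derivatives of $L$ are bounded, and the second is at least $c(|W_1|+|W_{-1}|)$. The conditional mean of $L'(f_m)$ is zero. By (20), the mean derivative of the penalized criterion at $q$ in direction $v$ is thus at most $C|S|(b+\lambda)\|v\|_S$ in absolute value.

Apply Bernstein's inequality to the finitely many entries of this gradient and of the weighted Gram matrix above. The summands are bounded and have variance at most $C|S|$. With the stated probability, every entry is within $|S|r$ of its mean. On that event, for $\|v\|_S\le1/10$, the criterion at $q+v$ exceeds its value at $q$ by at least
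$$c|S|\,\|v\|_S^2-C|S|(b+\lambda+r)\|v\|_S.$$
This is positive when $\|v\|_S$ is a large enough multiple of $b+\lambda+r$. Convexity completes the proof. ∎

**Proof of Theorem 3.2.** The space contains the affine functions, so $\mathcal A\le(p+1)n^{-2}$. The criterion separates over the cubes.

On a cube $S$, take $q=u(1+w_S)$. Here $w_S$ is a Taylor polynomial of $w$ of degree $\lceil s\rceil-1$, and $w_S=0$ when $s=0$. By (19), for every $x\in S$,
$$b\le C\epsilon h^s\{|u(x)|+h\}.$$
Also $nh^p\ge cn^{2/(p+2)}$, so $h^p\ge C\gamma_n$ for large $n$. Lemma B.1 with a small constant $r$, and a union bound over cubes, give Assumption 5 with $B=1$.

Next apply Lemma B.1 with $r$ a small multiple of $|u(x)|$. Since $f_m(x)$ has the sign of $u(x)$ and $|f_m(x)|\ge4|u(x)|/5$, for small $\epsilon_0$ we obtain
$$P(\text{wrong at }x)\le C\exp\{-cnh^pu(x)^2\}\qquad\text{whenever }|u(x)|\ge C(\epsilon h^{1+s}+\lambda).$$

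Put $r_0=C(\epsilon h^{1+s}+\lambda)+(nh^p)^{-1/2}$. Assumptions 1–3 give $|\tau|\le C|u|$, and $P\{|u(X)|\le r\}\le Cr$ for $r\ge n^{-1/2}$. Splitting according to dyadic values of $|u|/r_0$ bounds the expected regret by
$$Cr_0^2+C\sum_{j\ge0}(2^jr_0)^2\exp(-c4^j)\le Cr_0^2.$$
This is the bound on $R_\epsilon$. Setting $\epsilon=0$ gives the bound on $R_*$. ∎

**Proof of Proposition 3.1.** The subsample sizes sum to at most $n$. Each $S_k$ is convex and depends only on earlier subsamples.

Put $w_k=2^{-k}$. Call round $k$ successful if $S_k$ meets the volume condition of Lemma B.1 and $\sup_{S_k}|\widehat f_k-u|\le w_k/4$. After a successful round, all recommendations made in it are optimal and $|u|\le w_{k+1}$ on $S_{k+1}$. Initially $|u|\le w_0$.

Suppose that all rounds before $k$ were successful. By (19), $\sup_{S_k}|f_m-u|\le C\epsilon w_k$. If the volume condition holds, apply Lemma B.1 with $q=u$ and $r$ a small multiple of $w_k$. For small $\epsilon$, round $k$ then fails with conditional probability at most $C\exp(-cn_k|S_k|w_k^2)$.

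If round $k$ is the first to fail, all errors lie in $S_k$. By (20), the regret is then at most $Cw_k(|S_k|+\gamma_n)$. Using $ye^{-y}\le1$, and including the case in which the volume condition fails, this event contributes at most
$$C/(n_kw_k)+Cw_k\gamma_n$$
to the expected regret. These contributions sum to at most $C2^{k^*}/n+C\gamma_n\le Cn^{-2/3}$.

If every round succeeds, errors occur only where $|u|\le w_{k^*+1}\asymp n^{-1/3}$. They cost at most $Cn^{-2/3}$. ∎
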